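# Sharp View and Visit Thresholds for Memoryless Consensus Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

View-Decomposed On-Policy Distillation (VD-OPD) trains a student on an unnormalized consensus of teacher predictions, whose total mass acts as a loss weight. Its theory leaves the effect of this weight open. We determine what such weights can achieve in a fixed-prefix model. The prefix is visited $n$ times, and each visit supplies $k$ independent prompt views. A memoryless rule turns these views into a nonnegative cross-entropy target. An unrestricted student should learn the consensus defined by the mean logit shift. Suppose the halved logit shifts have range at most $L$, and let $L$ and the vocabulary size grow with $k=o(L^2)$. Every normalized rule then has worst-case total variation error tending to one. Weighted rules have a sharp threshold at $k\sim L$, below which no number of visits helps. Above it, $\log n\sim k\Gamma(L/k)$ is necessary and sufficient, for an explicit function with $\Gamma(b)\sim b^2/8$ near zero. A symmetrized Poisson estimator attains both thresholds, whereas the geometric mass of VD-OPD does not. The lower bounds cover biased, randomized and time-varying rules, but not rules that remember earlier visits.

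## 1 Introduction

A teacher's next-token prediction depends on the wording of its prompt. VD-OPD (Anonymous, 2026) scores each student prefix under the original prompt and one random wrapper, then distills the unnormalized geometric mean of the two predictions. Corollary 5 of that paper identifies a noise-free version of this target, obtained by replacing the wrapper's logit shift with its mean. The sampled target has the error of this *mean consensus* plus a nonnegative fluctuation term.

That analysis concerns normalized targets and explicitly excludes the training effect of the mass. The paper also closes with a question about using a fixed budget of teacher queries. The two issues are connected. A student trained on weighted targets learns a ratio of averages, so weights may let it reach distributions that normalized targets cannot produce from the same number of views.

We ask how far this can be pushed. We keep the cross-entropy objective of VD-OPD and its random sampling of views, and optimize over all ways of constructing a target and a weight from one visit. As in the source, the prefix is fixed and the halved logit shifts have range at most $L$.

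We obtain three results for large $L$ and large vocabularies:

- **A sharp view threshold.** Normalized targets need order $L^2$ views per visit. Weighted targets need $(1+o(1))L$, and the leading constant cannot be reduced.
- **The price of the saving.** Between these scales, we determine the logarithm of the required number of visits to first order. Across this boundary, the minimax error passes from one to zero.
- **Local optimality of one rule.** A parameter-free target attains the optimal exponent near every marginal law of the shifts, provided that $k$ exceeds $L$ by a constant factor and the exponent is large.

## 2 Related Work

**Multi-view distillation.** Geometric consensus is a form of logarithmic opinion pooling (Heskes, 1997). AVSD combines it with view-specific signals (Nguyen et al., 2026), and Verbii & Lee (2026) compare several means of tempered views. Saadi & Wang (2026) show that forward-KL distillation from a random view learns the arithmetic mean of the views. These works study particular targets. Our lower bounds range over all memoryless targets and weights.

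**Functions of an unknown mean.** Poisson estimators of an exponential are classical (Bhanot & Kennedy, 1985; Beskos et al., 2006), and Kettunen et al. (2021) symmetrize them with U-statistics. Our target is a fixed-order truncation of such an estimator, and we do not claim the construction as new. Jacob & Thiery (2015) study when nonnegative unbiased estimators exist, and Nacu & Peres (2005) study fast Bernoulli factories. Dughmi et al. (2017) sample exactly from the softmax of unknown means. Their basic race uses Poisson trials that may be accepted with probability as small as $e^{-L}$, while their fast race spends polynomially many samples. We identify the optimal tradeoff between samples per trial and number of trials when each sample reveals every coordinate.

**Importance sampling.** Chatterjee & Diaconis (2018) show that a given likelihood ratio with concentrated logarithm needs about $e^{D_{\rm KL}}$ samples. Our upper bound uses their truncation idea. Their lower bound concerns prescribed weights, whereas our rule may choose its weights and need not be unbiased. To cover every rule, we combine the exponential race (see Maddison, 2016) and the change of measure used in strong converses (Wolfowitz, 1957) with an ordering of the hypotheses. To our knowledge, the exponent and both converses are new.

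## 3 Preliminary Study

**Motivation.** We first fix a model and examine what geometric pooling achieves in it.

**Setup.** Let $p_0$ be the strictly positive original prediction on $d$ tokens. A random wrapper shifts its logits by $\delta$. Put
$$w(a)=\tfrac12\Big(\delta(a)-\min_{a'}\delta(a')\Big).$$
The range assumption in Corollary 6 of Anonymous (2026) says that $w\in[0,L]^d$. The law $\nu$ of $w$ is unknown. With $m=\mathbb Ew$, the mean consensus is
$$\pi(a)=\frac{p_0(a)e^{m(a)}}{\sum_{a'}p_0(a')e^{m(a')}}.\tag{1}$$

Each of $n$ visits draws $k$ fresh independent views from $\nu$. At visit $t$, a *rule* outputs $c_t\in\mathbb R_{\ge0}^d$. It may use those views, $p_0$, the numbers $t,n,L$, and fresh randomness. It is *normalized* if $\|c_t\|_1=1$ always. The student minimizes $-\sum_tc_t^\top\log q$ over the simplex, so
$$\widehat q=\frac{\sum_tc_t}{\sum_t\|c_t\|_1},\tag{2}$$
with $\widehat q=p_0$ if the denominator vanishes. The minimax error is
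$$\mathfrak E(d,L,k,n)=\inf_{\text{rule}}\ \sup_{p_0,\nu}\ \mathbb E\,\mathrm{TV}(\widehat q,\pi).$$
Logarithms are natural, and $\bar w$ denotes the mean of the $k$ shifts in a visit.

**Observation 1: Geometric mass can favor prompt-sensitive tokens.** For wrapped predictions $p_i\propto p_0e^{2w_i}$, consider $c=p_0^{1/2}\prod_{i\le k}p_i^{1/(2k)}$. At $k=1$, this is the VD-OPD target.

Take $p_0=(1-\gamma,\gamma/2,\gamma/2)$, and let $w$ be $(L/2,L,0)$ or $(L/2,0,L)$ with equal probability. Then $\pi=p_0$. Both views have the same softmax normalizer, so $c$ is a constant multiple of $p_0e^{\bar w}$. As $n\to\infty$, the student therefore multiplies the odds of the two fluctuating tokens by
$$\mathbb Ee^{\bar w(2)-L/2}=\cosh^k\!\big(L/(2k)\big).$$
This factor diverges when $L\to\infty$ and $k=o(L^2)$. The limiting student's error then tends to $1-\gamma$.

**Observation 2: Order $L^2$ views suffice without weights.** Let $r\propto p_0e^{\bar w}$ be the normalized pool. Jensen's inequality and Hoeffding's lemma give
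$$\mathbb ED_{\rm KL}(\pi\|r)=\mathbb E\log\sum_a\pi(a)e^{\bar w(a)-m(a)}\le\frac{L^2}{8k}.$$
By Pinsker's inequality, a single visit has expected error at most $L/(4\sqrt k)$. The remaining question is what can be done when $k=o(L^2)$.

## 4 Method

**Overview.** Equation 2 normalizes after averaging. It therefore suffices to estimate each numerator of Equation 1 with little bias. The cost is a heavy-tailed weight, which determines how many visits are needed.

### 4.1 The Poisson consensus target

For each token, define
$$U_j(a)=\binom kj^{-1}\sum_{\substack{S\subseteq[k]\\|S|=j}}\ \prod_{i\in S}w_i(a),\qquad \boxed{c(a)=p_0(a)\sum_{j=0}^k\frac{U_j(a)}{j!}.}\tag{3}$$
This target is positive and has no tuning parameter. The usual recursion for elementary symmetric polynomials computes it in $O(dk^2)$ operations. Independence gives $\mathbb EU_j(a)=m(a)^j$, so
$$\mathbb Ec(a)=p_0(a)e^{m(a)}\Pr\{\mathrm{Poisson}(m(a))\le k\}.$$
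The last factor is close to one when $k-L\gg\sqrt L$.

### 4.2 The visit exponent

Let $X$ have law $P$ on $[0,L]$, and let $k\ge L$. Define
$$I_k(P)=k\,\mathbb E[z\log z],\qquad z=1+\frac{X-\mathbb EX}{k}.\tag{4}$$
For $k\gg L$, this is asymptotic to $\mathrm{Var}(X)/(2k)$. Write $I_k(\nu)$ for the largest value of $I_k$ among the $d$ marginals of $\nu$.

**Theorem 1 (Sufficient views and visits).** *Let $h>0$, and let $\nu$ be any view law on $[0,L]^d$. Suppose*
$$k\ge L+\sqrt{2hk},\qquad \sqrt{\log n}\ \ge\ \sqrt{I_k(\nu)}+\sqrt{\frac{12hk}{k-L}}.$$
*Then, for every $p_0$, the rule in Equation 3 satisfies $\mathbb E\,\mathrm{TV}(\widehat q,\pi)\le7e^{-h}$.*

*Proof sketch.* After rescaling, each coordinate of Equation 3 is a Poisson mixture of U-statistics. The corresponding binomial mixture factors exactly into $k$ independent copies of $z$. We compare the two mixtures and truncate this product near $e^{I_k}$. Appendix A.2 gives the proof. □

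The bound does not depend on $d$ and allows any dependence among tokens within a view.

## 5 Limits of Consensus Supervision

We ask whether another rule can use fewer views (**RQ1**) or fewer visits (**RQ2**), and what the answers imply for query budgets (**RQ3**).

We use a strong notion of failure. A rule *$\varepsilon$-fails* on $(p_0,\nu)$ if some token $j$ satisfies
$$\pi(j)\ge1-\varepsilon,\qquad \mathbb E\widehat q(j)\le\varepsilon.$$
Its expected error is then at least $1-2\varepsilon$.

### 5.1 RQ1: The number of views

**Theorem 2 (View threshold).** *For all $\eta,\varepsilon\in(0,1)$ there are $d_0,L_0$ with the following property. If $d\ge d_0$, $L\ge L_0$ and $k\le(1-\eta)L$, then for every $n$, every rule $\varepsilon$-fails on some instance with shifts in $[0,L]^d$.*

*Proof sketch.* Each view penalizes one of $M$ tokens. One token is penalized slightly less often, just enough to dominate $\pi$. No sequence of $k$ views provides a likelihood ratio large enough to single it out. A selection lemma shows that weighting many visits cannot overcome this. See Appendices A.3 and A.4. □

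> **Takeaway (RQ1).** Below the threshold, additional visits cannot replace views.

### 5.2 RQ2: The number of visits

**Theorem 3 (Local lower bound).** *For all $\eta,\varepsilon\in(0,1)$ there are $d_0,I_0$ with the following property. Let $d\ge d_0$ and $k\ge L$, and let $P$ be any law on $[0,L]$ with $I_k(P)\ge I_0$. There are a prediction $p_0$ and finitely many view laws $\nu_j$ such that:*

1. *Every marginal of every $\nu_j$ is either the point mass at zero or has density in $[1-\eta,1+\eta]$ with respect to $P$. Moreover, $I_k(\nu_j)\le(1+\eta)I_k(P)$.*
2. *If $\log n\le(1-\eta)I_k(P)$, every rule $\varepsilon$-fails on some $(p_0,\nu_j)$.*

*Proof sketch.* Give $M$ tokens independent shifts with law $P$, and tilt one law slightly in a direction close to $\log z$. A visit identifies the tilted token only through a large deviation, whose probability is about $e^{-I_k(P)}$. With too few visits no such deviation occurs, and the selection lemma applies again. See Appendix A.5. □

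The rule in Theorem 3 may be designed for the given family, while Equation 3 uses no knowledge of it.

> **Takeaway (RQ2).** When $k/L$ stays above one by a fixed margin and $d$ and $I_k(P)$ grow, Equation 3 has the optimal visit exponent near $P$.

### 5.3 RQ3: The minimax tradeoff

Write $\mathrm{kl}$ for the Bernoulli KL divergence, and define
$$\Gamma(b)=\max_{0\le u\le1}\mathrm{kl}\big(u+bu(1-u)\,\big\|\,u\big),\qquad 0\le b\le1.\tag{5}$$
Appendix A.1 shows that $\sup_PI_k(P)=k\Gamma(L/k)$, that $b^2/8\le\Gamma(b)\le b^2/4$, and that $\Gamma(b)\sim b^2/8$ as $b\to0$. Numerically, $\Gamma(1)\approx0.136$.

**Theorem 4 (Phase diagram).** *Fix $\eta\in(0,1)$. Consider any sequence of parameters with $L\to\infty$, $d\to\infty$ and $k=o(L^2)$.*

- *(a) If $k\le(1-\eta)L$, then $\mathfrak E\to1$, whatever $n$ is.*
- *(b) If $k\ge L$ and $\log n\le(1-\eta)k\Gamma(L/k)$, then $\mathfrak E\to1$.*
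- *(c) If $(k-L)/\sqrt L\to\infty$ and $\log n\ge(1+\eta)k\Gamma(L/k)$, then $\mathfrak E\to0$.*
- *(d) The minimax error over normalized rules tends to one, whatever $n$ is.*
- *(e) If $\mathfrak E$ stays bounded away from one, then $nk/L^2\to\infty$.*

Appendix A.6 derives these statements from Theorems 1–3. The vocabulary may grow arbitrarily slowly.

> **Takeaway (RQ3).** For $L\ll k\ll L^2$, the boundary is $k\log n\sim L^2/8$. Weights reduce the views needed per visit quadratically, but they do not reduce the order of the total number of queries at a prefix.

## 6 Conclusion

In the fixed-prefix model, the best use of consensus mass lowers the required number of views from order $L^2$ to $(1+o(1))L$. The price is $\exp\{(1+o(1))k\Gamma(L/k)\}$ visits. The Poisson target attains this tradeoff, and no memoryless cross-entropy rule improves either leading constant.

The scope of the lower bounds matters. They assume independent random views, a hard cap on views per visit, and targets that do not depend on the student or on earlier visits. Storing all logits, or minimizing the summed reverse KL to the normalized pools, gives error at most $L/(4\sqrt{nk})$ by Observation 2. The obstruction therefore belongs to the forward-KL objective used by VD-OPD.

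We do not analyze parameter sharing across prefixes, and the mean consensus can retain shared teacher errors. The second-order location of the view threshold remains open.

## AI Use Statement

An AI system derived and wrote this paper. The proofs have not been machine-checked, and no experiments were run.

## A Proofs

We use Bernstein's inequality (Boucheron et al., 2013). Consider a sum of independent centered variables, each bounded by $b_0$ in absolute value, with total variance at most $V$. Each of its two tails beyond $r$ has probability at most
$$\exp\Big\{-\frac{r^2}{2(V+b_0r/3)}\Big\}.$$
The same bound holds for a centered Poisson variable of mean $m$, with $V=m$ and $b_0=1$.

### A.1 Properties of the exponent

On $[-1,1]$, Taylor's formula gives
$$(1+x)\log(1+x)-x=x^2\psi(x),\qquad \psi(x)=\int_0^1\frac{1-s}{1+sx}\,ds.$$
The function $\psi$ is continuous and decreasing, with $\psi(-1)=1$, $\psi(0)=1/2$ and $\psi(1)=2\log2-1>1/3$. For $Y=(X-\mathbb EX)/k$, it follows that
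$$I_k(P)=k\,\mathbb E[Y^2\psi(Y)],\qquad \frac{\mathrm{Var}(X)}{3k}\le I_k(P)\le\frac{\mathrm{Var}(X)}k.\tag{6}$$

Fix the mean $uL$ and put $b=L/k$. The integrand in Equation 4 is convex in $X$, so its expectation is largest for the law on $\{0,L\}$. For this law, $z$ is the likelihood ratio of $\mathrm{Bernoulli}(u+bu(1-u))$ to $\mathrm{Bernoulli}(u)$. Hence $\sup_PI_k(P)=k\Gamma(b)$.

Pinsker's inequality at $u=1/2$ gives $\Gamma(b)\ge b^2/8$. Since $|Y|\le b$ and $\mathbb EY^2\le b^2/4$, we also have $\Gamma(b)\le\psi(-b)b^2/4$. This proves the claims after Equation 5.

### A.2 Sufficient views and visits

*Proof of Theorem 1.* Fix a token. Let its shifts be $X_1,\dots,X_k$, with mean $m$ and exponent $I\le I_k(\nu)$. Put $\rho=e^{-m}\sum_{j\le k}U_j/j!$, and let $\bar\rho$ be its average over the $n$ visits. We will prove
$$\mathbb E|\bar\rho-1|\le7e^{-h}.\tag{7}$$
If $m=0$, then $\rho=1$. Assume $m>0$, and set
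$$r=\sqrt{2hk}\le k-L,\qquad \Delta=\frac{3hk}{k-L}\ge3h.$$

**Step 1: comparison with a product.** Let $z_i=1+(X_i-m)/k\in(0,2)$ and $\Lambda=\prod_iz_i$. Write $\mathrm{Poi}$ and $\mathrm{Bin}$ for probability mass functions. Expanding $\prod_i(1-m/k+X_i/k)$ gives the second of the identities
$$\rho=\sum_{j=0}^k\mathrm{Poi}_m(j)\frac{U_j}{m^j},\qquad \Lambda=\sum_{j=0}^k\mathrm{Bin}_{k,m/k}(j)\frac{U_j}{m^j}.$$
With $i=k-j$ and $\mu=k-m$, direct substitution yields
$$\frac{\mathrm{Poi}_m(j)}{\mathrm{Bin}_{k,m/k}(j)}=\frac{\mathrm{Poi}_k(k)}{\mathrm{Poi}_\mu(i)}=\frac{\mathrm{Poi}_k(k)}{\mathrm{Poi}_i(i)}\,e^{i\log(i/\mu)-i+\mu}\le e^{(j-m)^2/(k-m)}.$$
Here we used $\log x\le x-1$ and the fact that $e^{-i}i^i/i!$ decreases in $i\ge0$.

Let $\rho_1$ retain the terms of $\rho$ with $|j-m|\le r$. Every such $j$ is at most $k$, because $m+r\le k$. The comparison above and the Poisson tail bound give
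$$\rho_1\le e^{2\Delta/3}\Lambda,\qquad \mathbb E\rho_1\ge1-2e^{-r^2/(2k)}=1-2e^{-h}.\tag{8}$$

**Step 2: the tail of the product.** We have $e^x\le1+x+x^2$ for $x\le1$, and $z\log^2z\le(z-1)^2$ for $z>0$. For $0\le\theta\le1$, Equation 6 therefore gives
$$\mathbb Ez_i^{1+\theta}\le1+\frac{\theta I+3\theta^2I}{k}.$$
Consequently,
$$\mathbb E\big[\Lambda\,\mathbf 1\{\Lambda>e^{I+y}\}\big]\le e^{-\theta(I+y)}\,\mathbb E\Lambda^{1+\theta}\le e^{3\theta^2I-\theta y}.$$
Choose $\theta=\sqrt\Delta/(\sqrt{3I}+\sqrt\Delta)$ and $y=2\sqrt{3I\Delta}+\Delta$. Then $\theta y=\theta\sqrt{3I\Delta}+\Delta\ge3\theta^2I+\Delta$, so the bound is at most $e^{-\Delta}$.

**Step 3: averaging.** Let $\rho_2=\rho_1\mathbf 1\{\Lambda\le e^{I+y}\}$. Equation 8 and Step 2 give
$$\mathbb E\rho_2\ge1-2e^{-h}-e^{-\Delta/3}\ge1-3e^{-h}.$$
The hypothesis on $n$ implies $\log n\ge I+4\sqrt{I\Delta}+4\Delta$, so
$$0\le\rho_2\le e^{I+2\sqrt{3I\Delta}+5\Delta/3}\le ne^{-2\Delta}.$$
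Since $\mathbb E\rho_2\le\mathbb E\rho\le1$, the average of $n$ independent copies of $\rho_2$ has variance at most $e^{-2\Delta}$. Using $\rho_2\le\rho$, we obtain
$$\mathbb E|\bar\rho-1|\le e^{-\Delta}+(1-\mathbb E\rho_2)+\mathbb E(\rho-\rho_2)\le7e^{-h}.$$

**Step 4: normalization.** The student is $v/\|v\|_1$, where $v(a)=\pi(a)\bar\rho(a)$. Hence
$$\mathrm{TV}(\widehat q,\pi)\le\tfrac12\big(\|v-\pi\|_1+\big|\|v\|_1-1\big|\big)\le\sum_a\pi(a)|\bar\rho(a)-1|.$$
Equation 7 completes the proof. □

### A.3 A selection lemma

Both lower bounds use $M<d$ active tokens, each with $p_0(a)=(1-\xi)/M$. The remaining tokens share mass $\xi=\varepsilon/2$ and always have shift zero. All shifts are nonnegative, so these remaining tokens have total $\pi$-mass at most $\xi$. If the mean shift of token $j$ exceeds that of every other active token by at least $g$, then
$$1-\pi(j)\le\xi+Me^{-g}.\tag{9}$$

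Consider view laws $\nu_1,\dots,\nu_M$. Let $\mathbb P_j$ denote probability under $\nu_j$. Let $\ell_j$ be the density of one visit's views with respect to a common measure.

**Lemma 5 (Weighted selection).** *Fix an integer $1\le r<M$ and numbers $R,h>0$. Suppose that, for every $j$ and every $B\subseteq[M]\setminus\{j\}$ of size $M-r$,*
$$\mathbb P_j\Big\{\ell_j>\frac R{|B|}\sum_{l\in B}\ell_l\Big\}\le\beta.$$
*Then, for every $n$ and every rule, some $j\in[M]$ satisfies*
$$\mathbb E_j\widehat q(j)\le\frac1M+e^{-h}+n\beta+\frac{hR}r.$$

*Proof.* **Step 1: the student as a race.** Put $W_t=\|c_t\|_1$. Independently across visits, draw a token $A_t$ from $c_t/W_t$, choosing it arbitrarily if $W_t=0$. Set $S_t=W_t/E_t$, where the $E_t$ are independent standard exponential variables.

Condition on the targets. If some weight is positive, visit $t$ has the largest score with probability $W_t/\sum_sW_s$. The winning visit's token therefore has law $\widehat q$.

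**Step 2: a score threshold for each hypothesis.** The function $G_j(s)=\sum_t\mathbb P_j\{S_t>s\}$ is continuous and nonincreasing on $[0,\infty)$, and it tends to zero. Define
$$s_j=\min\{s\ge0:G_j(s)\le h\}.$$
If $s_j>0$, then $G_j(s_j)=h$, and independence gives $\mathbb P_j\{\max_tS_t\le s_j\}\le e^{-h}$. If $s_j=0$, the event $\{0<\max_tS_t\le s_j\}$ is empty. When all weights vanish, $\widehat q(j)=p_0(j)\le1/M$. Thus, in every case,
$$\mathbb E_j\widehat q(j)\le\frac1M+e^{-h}+\sum_t\mathbb P_j\{A_t=j,\ S_t>s_j\}.\tag{10}$$

**Step 3: ordering the hypotheses.** Let $T$ contain $r$ hypotheses with the largest thresholds, let $B=[M]\setminus T$, and put $s_*=\min_{j\in T}s_j$. Then $G_l(s_*)\le h$ for every $l\in B$.

Given the views of visit $t$, the law of $(A_t,S_t)$ is the same under all hypotheses. For $j\in T$, a change of measure gives
$$\mathbb P_j\{A_t=j,\ S_t>s_j\}\le\beta+\frac R{|B|}\sum_{l\in B}\mathbb P_l\{A_t=j,\ S_t>s_*\}.$$
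For fixed $t$, the events on the right are disjoint in $j$. Summing over $t$ and $j\in T$ bounds the total by
$$rn\beta+\frac R{|B|}\sum_{l\in B}G_l(s_*)\le rn\beta+Rh.$$
Averaging Equation 10 over $T$ proves the lemma. □

### A.4 The view threshold

*Proof of Theorem 2.* **Step 1: the instances.** For $i\in[M]$, view $i$ gives shift zero to token $i$ and shift $L$ to every other active token. Put
$$\theta=\frac{(1+\eta/2)M\log M}{L},\qquad \nu_j(\text{view }i)=\frac{1-\theta\mathbf 1\{i=j\}}{M-\theta}.$$
We will take $L$ large enough that $\theta\le\eta/8$. Under $\nu_j$, the mean shift of token $j$ exceeds that of each other active token by $L\theta/(M-\theta)$. Equation 9 gives
$$1-\pi(j)\le\xi+M^{-\eta/2}.$$

**Step 2: likelihood ratios.** If view $i$ appears $N_i$ times in a visit, then $\ell_j=(1-\theta)^{N_j}/(M-\theta)^k$. Let $r=\lfloor\eta M/4\rfloor$. For $|B|=M-r$, the AM–GM inequality and $\sum_iN_i=k$ give
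$$\frac1{|B|}\sum_{l\in B}(1-\theta)^{N_l}\ge(1-\theta)^{k/(M-r)}.$$
Since $(1-\theta)^{N_j}\le1$, Lemma 5 applies with $\beta=0$ and $R=(1-\theta)^{-k/(M-r)}$. Moreover,
$$\frac{\log R}{\log M}\le\frac{(1-\eta)(1+\eta/2)}{(1-\theta)(1-\eta/4)}\le\frac{1-\eta/4}{1-\eta/8}\le1-\frac\eta8.$$

**Step 3: the constants.** Some $j$ therefore satisfies
$$\mathbb E_j\widehat q(j)\le\frac1M+e^{-h}+\frac{hM^{1-\eta/8}}{\lfloor\eta M/4\rfloor}.$$
Take $h=\log(2/\varepsilon)$. Choose $M$ so large that this bound is at most $\varepsilon$ and $M^{-\eta/2}\le\varepsilon/2$. Finally, set $d_0=M+1$ and choose $L_0$ so that $\theta\le\eta/8$ for $L\ge L_0$. □

### A.5 The local lower bound

*Proof of Theorem 3.* Write $I=I_k(P)$ and $m=\mathbb EX$, where unmarked expectations are under $P$. For an independent copy $X'$ of $X$, we use
$$\mathrm{Cov}(f(X),X)=\tfrac12\mathbb E\big[(f(X)-f(X'))(X-X')\big].\tag{11}$$

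**Step 1: the tilt direction.** By uniform continuity and positivity of $\psi$, we can choose $\alpha\in(0,1/6)$, depending only on $\eta$, such that $\tau=1-3\alpha$ satisfies
$$\tau^2\psi(\tau x)\ge(1-\eta/2)\psi(x)\qquad(-1\le x\le1).$$
On $[0,L]$, define
$$f(x)=\log\Big(1+\frac{\tau(x-m)}k\Big),\qquad \kappa=\mathrm{Cov}(f(X),X).$$
Since $k\ge L$, we have $\log(3\alpha)\le f\le\log2$ and $1/(4k)\le f'\le1/(3\alpha k)$. Equations 6 and 11 imply
$$\kappa\ge I/4,\qquad k\,\mathrm{Var}(f)\le\kappa/(3\alpha).\tag{12}$$
Also $\mathbb Ee^f=1$. With $Y=(X-m)/k$,
$$J:=k\,\mathbb Ef+\tau\kappa=k\,\mathbb E[e^ff]=k\,\mathbb E[\tau^2Y^2\psi(\tau Y)]\ge(1-\eta/2)I.\tag{13}$$

**Step 2: the instances.** Let $M$ be an even integer, to be chosen in terms of $\eta$ and $\varepsilon$. Put
$$D=\frac{\log M}{1-\alpha},\qquad \lambda=\frac D\kappa,\qquad \frac{dP_s}{dP}=\frac{e^{sf}}{\mathbb Ee^{sf}}.$$
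Under $\nu_j$, the active coordinates are independent. Coordinate $j$ has law $P_\lambda$, and the others have law $P$.

Below, asymptotic notation refers to $I\to\infty$ with $\alpha$ and $M$ fixed, uniformly in $P$, $k$ and $L$. Equation 12 gives $\lambda\to0$. Since $f$ is bounded, $dP_s/dP=1+o(1)$ uniformly for $0\le s\le\lambda$. The integrand in Equation 11 is nonnegative, so the mean of $P_\lambda$ exceeds $m$ by
$$g=\int_0^\lambda\mathrm{Cov}_{P_s}(f(X),X)\,ds=(1+o(1))\lambda\kappa=D+o(1).$$
For large $I$, Equation 9 therefore gives, under $\nu_j$,
$$1-\pi(j)\le\xi+2e^{-\alpha D}.\tag{14}$$

Equation 6 gives $I\le L^2/(4k)\le k/4$, so $k\to\infty$ and $g/k\to0$. The density bound and uniform continuity of $\psi$ yield
$$I_k(P_\lambda)=(1+o(1))\,k\,\mathbb E\big[(Y-g/k)^2\psi(Y)\big]\le(1+o(1))\big(\sqrt I+g/\sqrt k\big)^2.$$
The inequality is the triangle inequality in $L^2(\psi(Y)\,dP)$, together with $\psi\le1$. The right side is $(1+o(1))I$, which proves assertion 1 for large $I$.

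**Step 3: informative visits are rare.** Let $F_j=\sum_{i\le k}f(w_i(j))$. Relative to the law in which every active coordinate has law $P$,
$$\ell_j=\frac{e^{\lambda F_j}}{(\mathbb Ee^{\lambda f})^k}.$$
Set $r=M/2$ and $R=e^{(1-2\alpha)D}$. Fix $j$ and a set $B$ of $M/2$ other active tokens, and let $\bar F_B$ be the average of $F_l$ over $B$.

By Jensen's inequality, the event in Lemma 5 implies $F_j-\bar F_B>(\log R)/\lambda=(\tau+\alpha)\kappa$. Hence it implies
$$F_j>J\qquad\text{or}\qquad \bar F_B<k\,\mathbb Ef-\alpha\kappa.$$

For the first event, take $I$ large enough that $\lambda\le1$. Markov's inequality, $\mathbb Ee^f=1$ and Jensen's inequality give
$$\mathbb P_j\{F_j>J\}\le\frac{e^{-(1-\lambda)J}}{(\mathbb Ee^{\lambda f})^k}\le e^{-J+\lambda(J-k\mathbb Ef)}=e^{-J+\tau D}.$$

The second event is a deviation of size $M\alpha\kappa/2$ in a sum of $kM/2$ independent centered variables. Each is bounded by $\log(2/(3\alpha))$, and Equation 12 bounds their total variance by $M\kappa/(6\alpha)$. Bernstein's inequality bounds its probability by $e^{-c_\alpha M\kappa}$, where $c_\alpha>0$ depends only on $\alpha$. For $M\ge4/c_\alpha$, this is at most $e^{-I}$.

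By Equation 13, Lemma 5 applies with
$$\beta=e^{D-(1-\eta/2)I}+e^{-I}.$$

**Step 4: the constants.** If $\log n\le(1-\eta)I$, then $n\beta\le e^{D-\eta I/2}+e^{-\eta I}=o(1)$. Since $R/r=2e^{-\alpha D}$, some $j$ satisfies
$$\mathbb E_j\widehat q(j)\le\frac1M+e^{-h}+2he^{-\alpha D}+o(1).$$
Take $h=\log(4/\varepsilon)>1$. Choose an even $M\ge4/c_\alpha$ with $1/M+2he^{-\alpha D}\le\varepsilon/2$. Then set $d_0=M+1$ and take $I_0$ large. The last display is at most $\varepsilon$, and Equation 14 gives $\pi(j)\ge1-\varepsilon$. □

### A.6 The phase diagram

*Proof of Theorem 4.* Part (a) follows from Theorem 2, since $\varepsilon$ is arbitrary.

For (b), apply Theorem 3 to a two-point law attaining $I_k(P)=k\Gamma(L/k)$. This exponent is at least $L^2/(8k)$, which tends to infinity.

For (c), we claim that
$$\frac{k-L}{\sqrt k}\to\infty,\qquad \frac{k}{k-L}=o\Big(\frac{L^2}k\Big).$$
If $k\le2L$, both statements follow from $(k-L)/\sqrt L\to\infty$. If $k>2L$, they follow from $k-L>k/2$ and $L^2/k\to\infty$. We can therefore let $h\to\infty$ slowly enough that $k-L\ge\sqrt{2hk}$ and $hk/(k-L)=o(k\Gamma(L/k))$. Since $I_k(\nu)\le k\Gamma(L/k)$, Theorem 1 eventually applies to every instance and gives $\mathfrak E\le7e^{-h}\to0$.

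For the last two parts, put $k'=\max\{k,\lceil L\rceil\}=o(L^2)$. A rule with $k$ views is also a rule with $k'$ views, because it can ignore the extra ones.

For (d), a normalized rule has $\mathbb E\widehat q=n^{-1}\sum_t\mathbb Ec_t$. This is also the expected student of the one-visit rule that draws $t$ uniformly and applies the $t$-th map. Theorem 3 with $n=1$ and $k'$ views shows that this one-visit rule eventually $\varepsilon$-fails on some instance. Failure depends only on $\pi$ and $\mathbb E\widehat q$, so the original rule fails on the same instance.

For (e), apply part (b) with $k'$ views and $\eta=1/2$. It forces $\log n\ge L^2/(16k')$ eventually. If $k\ge L$, then $nk/L^2\ge e^{s/16}/s$, where $s=L^2/k\to\infty$. If $k<L$, then $nk/L^2\ge e^{L/32}/L^2$. Both bounds diverge. □
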